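# The Price of Pre-Intervention Noise: Sharp Exponents for Incentivized Overlap in Synthetic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control needs donor units that remain under control and span the treated units. Ngo et al. (2026) showed that incentive-compatible recommendations can recruit such donors, provided that the noise is small and each unit assigns probability at least $\zeta$ to control being better by a margin $C$. They asked how many units are necessary.

We determine the worst-case answer under Gaussian noise, to first order in the exponent, as $\zeta\to0$ with $C$ fixed and the other parameters subpolynomial in $1/\zeta$. Let $L=\log(1/\zeta)$, and let $s\le1$ bound the standard error that pre-intervention noise adds to a unit's predicted outcome. The number of units is
$$\exp\Big((1+o(1))\Big[L+\tfrac12\big(\tfrac{sL}{C}-\tfrac{C}{2s}\big)_+^2\Big]\Big),$$
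which is superpolynomial in $1/\zeta$ for every fixed $s>0$. In rank $r\ge L^9$, allowing arbitrary one-way $b$-bit messages with public randomness replaces $s$ by $s2^{-b/r}$ in this formula. Under general sub-Gaussian noise, we give an instance with $s=(1+o(1))C/\sqrt{2L}$ on which incentive-compatible recommendations never produce a donor.

## 1 Introduction

Synthetic control methods predict what would have happened to a treated unit by expressing it as a combination of *donor* units that remained under control. Such a combination exists when *unit overlap* holds. Overlap can fail when units choose their own interventions, because a whole subpopulation may choose the treatment.

Ngo, Harris, Agarwal, Syrgkanis and Wu (2026) repair this through persuasion. A principal predicts each unit's treated outcome from its pre-intervention outcomes. She recommends control when the prediction is poor, and hides occasional exploratory recommendations among these. Suppose every unit gives control a *fighting chance* $\zeta$ of being better by $C$. Then their batches have length roughly $1/(C\zeta)$, as long as the prediction error is well below $C$. They leave lower bounds open.

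Panel data differ from contextual bandits in that the principal sees each unit's context only through noise. Each unit has just one pre-intervention period, so this noise does not shrink as more units arrive. For example, suppose a new pricing plan helps almost every customer but harms a small group. A warning is credible only if it is not swamped by false alarms. To avoid false alarms, the platform must wait for customers with extreme histories, and these can be far rarer than the harmed group itself.

Our goal is to compute the cost of this wait, and to find out how much of it richer communication can remove.

**Overview of paper.** Let $L=\log(1/\zeta)$ and define
$$\Psi(L,\kappa)=L+\frac12\Big(\frac L\kappa-\frac\kappa2\Big)_+^2,\qquad K_b=\Psi\big(L,\,2^{b/r}C/s\big).$$
Here $r$ is the rank and $s\le 1$ is the prediction noise defined in Section 2. All results are worst-case over priors. They hold as $\zeta\to0$, with $C$ fixed and the remaining parameters subpolynomial in $1/\zeta$.

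Section 3 gives two lower bounds in rank two. Under sub-Gaussian noise, overlap can be unattainable by recommendations once $s$ reaches $(1+o(1))C/\sqrt{2L}$. Under Gaussian noise, recommendations can need $e^{(1-o(1))K_0}$ units. For fixed $s$ this is $\zeta^{-\Theta(\log(1/\zeta))}$.

Section 4 matches the Gaussian bound. The algorithm also works at noise levels where the earlier guarantee is vacuous.

Section 5 contains our main result. The principal may send any $b$-bit message, and units respond as they see fit. Under Gaussian noise and for $r\ge L^9$, the optimal number of units is $e^{(1+o(1))K_b}$. Thus $o(r)$ bits do not improve the exponent. The lower bound holds even if the principal knows the entire outcome model and each unit knows its own latent factor exactly.

### 1.1 Related work

**Incentivized exploration.** Hidden exploration is due to Mansour et al. (2020). Our first algorithm is that of Ngo et al. (2026) with a different threshold and first-stage estimator. Sellke and Slivkins (2023) characterize sample complexity up to polynomials for independent arms. For linear bandits, Sellke (2023) proves a lower bound exponential in the dimension. Schiffer and Sellke (2025) remove that barrier on the unit ball, with only logarithmic dependence on their analogue of $\zeta$. These works have no measurement error in the contexts. Guo et al. (2023) study such error without incentives.

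**Privately informed agents.** Immorlica et al. (2019) show that private types can shrink the set of explorable actions, and they explore using menus. Kalvit et al. (2024) allow private types and informative messages after a warm start. Li and Slivkins (2022) characterize estimation error in trials through the best exploration probability of a principal who knows the state. Our lower bounds use the same relaxation. Chakarov et al. (2026) show that general messages can succeed where recommendations fail. To our knowledge, no earlier work determines the cost of incentivized exploration as a function of measurement error or message length.

**Limited communication.** Dughmi et al. (2016) and Le Treust and Tomala (2019) study persuasion with restricted messages. The factor $2^{-b/r}$ is the classical Gaussian distortion–rate function. Our Lemma B.1 is a one-way, small-probability relative of the anti-concentration theorem of Chakrabarti and Regev (2012); see also Hadar et al. (2019). Its proof uses a partition in the spirit of Göös et al. (2017), and Wang (2026) uses a related decomposition of Gaussian measures. The hard population is a hidden-direction distribution, as in Diakonikolas et al. (2017). Our second algorithm combines random binning (Slepian and Wolf, 1973) with a random hash length (Valiant and Vazirani, 1986).

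## 2 Preliminaries

**Notation.** Logarithms are natural unless marked, $Z$ is standard normal, and $\bar\Phi(a)=\Pr[Z\ge a]$. We use two facts about $\Psi$. The first is
$$\Psi(L,\kappa)=\min_{0<\kappa'\le\kappa}\tfrac12\big(L/\kappa'+\kappa'/2\big)^2. \tag{1}$$
So $\Psi$ is nondecreasing in $L$ and nonincreasing in $\kappa$, and $\Psi(cL,\kappa/c)\le c^4\Psi(L,\kappa)$ for $c\ge1$. Changing either argument by a factor $1+o(1)$ therefore changes $\Psi$ by a factor $1+o(1)$. Since $\Psi\ge L$, factors $e^{o(L)}$ are negligible in our bounds.

Second, let $X_0,X_1$ be unit-variance Gaussians whose means differ by at most $\kappa$. For $f:\mathbb R\to[0,1]$ and $\Lambda\ge0$,
$$\mathbb E f(X_1)-e^\Lambda\,\mathbb E f(X_0)\le\bar\Phi(\Lambda/\kappa-\kappa/2)\le e^{\Lambda-\Psi(\Lambda,\kappa)}. \tag{2}$$
Indeed, the left side is at most the probability, under $X_1$, that the likelihood ratio exceeds $e^\Lambda$. This calculation is familiar from differential privacy (Balle and Wang, 2018).

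### 2.1 Our panel data setting

We use the latent factor model of Ngo et al. in its horizontal form (their Proposition 3.3). Unit $i$ has expected pre-intervention outcomes $x_i\in[-1,1]^{T_0}$, which lie in a commonly known subspace $S$ of dimension $r$. Its average expected post-intervention outcome under control ($d=0$) or treatment ($d=1$) is
$$m_i^{(d)}=\langle\theta^{(d)},x_i\rangle\in[-1,1],\qquad \theta^{(d)}\in S,\quad\|\theta^{(d)}\|_2\le\gamma .$$
Our $\gamma$ is their $\Gamma/T_1$. Every such specification is a rank-$r$ factor model satisfying their linear span inclusion assumption.

The *state* $\omega=(\theta^{(0)},\theta^{(1)},\nu)$ is drawn from a common prior, under which its components may be dependent. Given $\omega$, the $x_i$ are i.i.d. from the population $\nu$. The nonzero eigenvalues of $\Sigma=\mathbb E_\nu[xx^\top]$ are at least $\lambda$.

The principal observes $y_i=x_i+\varepsilon_i$, and later the noisy post-intervention outcomes. We consider two noise models.

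- **Gaussian.** All noise terms are independent $\mathcal N(0,\sigma^2)$.
- **Sub-Gaussian**, as in Ngo et al. Given the state and the factors, noise terms are independent and centered with variance proxy $\sigma^2$. Their laws may depend on $x_i$.

The **prediction noise** is $s=\sigma\gamma$. Repeating each pre-intervention period $j$ times divides $s$ by $\sqrt j$.

A *donor* is a unit that chooses control. Let $N$ be the number of units that have arrived when the donors' $x_i$ first span the support of $\nu$. This is the time at which overlap first holds for the whole population.

### 2.2 Recommendations and beliefs

We consider only units that initially prefer the treatment. In the model of Ngo et al., the other units lie in an orthogonal subspace and cannot supply overlap. Write $\Delta_i=m_i^{(0)}-m_i^{(1)}$.

**Assumption 2.1 (Fighting Chance).** There are known $\mu\in[-1,1]$ and $C,\zeta\in(0,1)$ such that, with $g_i=\mu-m_i^{(1)}$, almost surely:

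1. $\mathbb E[\Delta_i\mid x_i]<0$;
2. $\mathbb E[m_i^{(0)}\mid x_i,\theta^{(1)},\nu]\ge\mu$;
3. $\Pr[g_i\ge C\mid x_i]\ge\zeta$.

Part 3 is the condition of Ngo et al., stated for expected outcomes. Part 2 says that data on the treatment cannot push the expected value of control below $\mu$, which their proof also uses.

> **Protocol.** The principal commits to a policy. Then, for each unit $i$:
> 1. The principal observes $y_i$ and sends a message, which may depend on the history.
> 2. The unit, knowing $i$, $x_i$ and the message, chooses $d_i$ to maximize its posterior expected outcome.
> 3. The principal observes $d_i$ and the post-intervention outcomes.

**Definition 2.2 (Policies).** A *recommendation policy* sends $\hat d_i\in\{0,1\}$. It is *Bayesian incentive-compatible* (BIC) if $d_i=\hat d_i$ is always a best response, in which case units comply. A *$b$-bit policy* sends one of at most $2^b$ messages, with no compliance requirement. It may use a fresh random seed that the principal and unit $i$ both see.

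**Definition 2.3 (Regular Sequence).** A sequence of instances with $\zeta\to0$ is *regular* if $C$ is fixed, $0<s\le1$, and $T_0,\sigma,\gamma,1/\lambda\le\zeta^{-o(1)}$.

Statements about such sequences apply once $\zeta$ is small enough. Along any of them, $L\le K_b\le L+L^2/(2C^2)$. Our algorithms know $S$ and the numerical parameters, but not the prior.

## 3 The necessity of low noise

The batch length in Theorem C.5 of Ngo et al. is finite only if $C$ exceeds a confidence width. That width contains the term $s\sqrt{2\log(2/\delta)}$, with $\delta$ smaller than the probability that control wins. When this probability is of order $\zeta$, their bound therefore requires $s\le(1+o(1))C/\sqrt{2L}$. Part (a) below shows that no recommendation policy can relax this requirement under their noise assumption.

**Theorem 3.1.** Fix $C\in(0,1)$. The following hold even if the principal knows the state.

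(a) There is a regular sequence of rank-two sub-Gaussian instances, with $s=(1+o(1))C/\sqrt{2L}$, on which every BIC policy has $N=\infty$ almost surely.

(b) For every sequence $s\in(0,1]$, there is a regular sequence of rank-two Gaussian instances on which every BIC policy has $\Pr[N\le n]\le n\,e^{-(1-o(1))K_0}$ for all $n$.

The proof turns a credible recommendation into a test for membership in a rare group.

*Proof.* Let $\ell=C/L$, $T_0=\lceil L\rceil+1$ and $\mu=0$. The state is determined by independent uniform signs $\chi,\xi$. Unit $i$ has a scalar $v_i$ whose sign equals $\chi$ with probability $\zeta$. Its magnitude is independently uniform on $\{1,1+\ell\}$. Set
$$x_i=(v_i/2,1,\dots,1),\qquad g_i=\frac{C-\ell}2+\frac{C+\ell}2\chi v_i,\qquad m_i^{(1)}=-g_i,\qquad m_i^{(0)}=\frac{\xi g_i}2 .$$
Spreading the intercept evenly over the last $T_0-1$ coordinates gives $\gamma=(1+o(1))C$. Since $\operatorname{Var}(v_i\mid\omega)\ge\ell^2/4$, we have $\lambda=\Omega(\ell^2)$.

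Call unit $i$ *harmed* if $\operatorname{sign}v_i=\chi$. Harmed units have $C\le g_i\le1$, and the others have $g_i\le-\ell$. Given $x_i$, a unit is harmed with probability $\zeta$. So Assumption 2.1 holds.

Let $\beta$ and $\alpha$ be the probabilities that $\hat d_i=0$ given that unit $i$ is harmed and unharmed, respectively. We have $\Delta_i=(1+\xi/2)g_i$, and BIC implies $\mathbb E[\Delta_i\mathbf 1\{\hat d_i=0\}]\ge0$. Hence $3\zeta\beta\ge\ell(1-\zeta)\alpha$, that is,
$$\beta\ge2e^\Lambda\alpha,\qquad\text{where }\ \Lambda=\log\frac{\ell(1-\zeta)}{6\zeta}=(1-o(1))L. \tag{3}$$
Being harmed is independent of the state, the history and $|v_i|$. Given these, the only observation whose law it affects is $y_{i,1}$.

(a) Let $y_{i,1}=\pm|v_i|/(2\tanh(\Lambda/2))$, where the sign agrees with that of $v_i$ with probability $e^\Lambda/(1+e^\Lambda)$. The mean is $v_i/2$, as required. Let all other outcomes be noiseless.

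The Kearns–Saul inequality states that a Bernoulli$(p)$ variable has variance proxy $(1-2p)/(2\log\frac{1-p}p)$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013). We may therefore take $\sigma^2=(1+\ell)^2/(2\Lambda\tanh(\Lambda/2))$, which gives $s=(1+o(1))C/\sqrt{2L}$.

The likelihood ratio of $y_{i,1}$ never exceeds $e^\Lambda$, so $\beta\le e^\Lambda\alpha$. Together with (3), this forces $\alpha=\beta=0$.

(b) Take $\sigma=s/\gamma$ and $\kappa=(1+\ell)/\sigma=(1+o(1))C/s$. By (3) and (2),
$$\beta/2\le\beta-e^\Lambda\alpha\le e^{\Lambda-\Psi(\Lambda,\kappa)}.$$
Thus $\Pr[\hat d_i=0]\le\zeta\beta+\alpha\le e^{-\Lambda}\beta\le2e^{-\Psi(\Lambda,\kappa)}$. A union bound over the first $n$ units finishes the proof. ∎

## 4 Incentivized exploration under Gaussian noise

Gaussian likelihood ratios are unbounded, so a sufficiently extreme history is always convincing. We place the threshold far enough out that true alarms outweigh false ones. For a noise level $t$, put $\eta=1/L$ and
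$$\kappa_1=\frac{C-2\eta}t,\quad \Lambda_1=\log\frac4{C\zeta},\quad a=\Big(\frac{\Lambda_1}{\kappa_1}-\frac{\kappa_1}2\Big)_+,\quad z_*=ta+C-\eta,\quad V=\frac{C\zeta}4\bar\Phi(a). \tag{4}$$

> **Algorithm 1: Recommendations.** Use (4) with $t=s$.
> 1. Recommend the treatment to the first $N_0$ units and compute an estimate $\hat\theta$ of $\theta^{(1)}$, as in Lemma A.1.
> 2. For each later unit, draw $n_i\sim\mathcal N(0,t^2-\sigma^2\|\hat\theta\|^2)$ and set $z_i=\mu-\langle\hat\theta,y_i\rangle-n_i$.
> 3. With probability $V/4$, recommend control. Otherwise, recommend control exactly when $z_i\ge z_*$.

**Theorem 4.1.** Along every regular sequence of Gaussian instances satisfying Assumption 2.1, Algorithm 1 is BIC and $\mathbb E[N\mid\omega]\le e^{(1+o(1))K_0}$ almost surely.

*Proof Sketch.* The added noise $n_i$ gives the score the same noise variance in every state. The choice of $z_*$ then makes the event $\{z_i\ge z_*\}$ worth at least $V$ to every unit, whatever its prior. This pays for exploration at rate $V/4=e^{-(1+o(1))K_0}$. Appendix A contains the full proof.

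## 5 Extension to longer messages

In the instances of Section 3, a principal who knows $\chi$ could simply announce it. Each unit would compare $\chi$ with its own factor, and the harmed units would choose control. This suggests that the cost might come only from insisting on recommendations. Our main theorem shows that it does not, already in polylogarithmic rank.

**Theorem 5.1.** Fix $C\in(0,1)$, and take any sequences $s\in(0,1]$, $b\ge1$ and $L^9\le r\le\zeta^{-o(1)}$. Consider Gaussian instances with these values of $s$ and $r$ that satisfy Assumption 2.1.

(a) There is a regular sequence of instances on which every $b$-bit policy has
$$\Pr[N\le n]\le n\,e^{-(1-o(1))K_b}\quad\text{for all }n.$$
This holds even if the principal knows the state and ties are broken in her favor.

(b) Along every regular sequence, a $b$-bit policy that does not depend on the prior achieves $\mathbb E[N\mid\omega]\le e^{(1+o(1))K_b}$ almost surely.

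By (1), it follows that $\zeta^{-1-o(1)}$ units suffice in the worst case exactly when
$$\frac br\ge\log_2\frac{s\sqrt{2L}}C-o(1).$$
For fixed $s$, this is about $\frac12\log_2\log(1/\zeta)$ bits per latent factor.

The policy in (b) sends the unit a coarse version $q$ of the slope. The unit can evaluate $\langle q,x_i\rangle$ without noise, so only the residual $\hat\theta-q$ is applied to noisy data.

> **Algorithm 2: Hashed messages.** Given $\rho\in(0,1)$, use (4) with $t=\rho s$. Fix a $\rho\gamma$-net of the radius-$\gamma$ ball of $S$ and a maximum hash length $J$.
> 1. Send a constant message to the first $N_0$ units and compute $\hat\theta$. Let $q$ be the nearest net point.
> 2. For each later unit, draw $n_i\sim\mathcal N(0,t^2-\sigma^2\|\hat\theta-q\|^2)$. Round $\mu-z_*-\langle\hat\theta-q,y_i\rangle-n_i$ to the nearest multiple of $\eta$, and clip it to $\pm(\gamma\sqrt{T_0}+1)$. Call the result $c_i$.
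> 3. The unit's seed specifies a uniform $k\in\{1,\dots,J\}$ and a uniformly random function $h$ from pairs $(q,c)$ to $\{0,1\}^k$.
> 4. With probability $1/2$, send $h(q,c_i)$. Otherwise, send a uniformly random $k$-bit string.

*Proof Sketch.* For (b), the difficulty is to explore in states where control helps nobody. A fabricated slope might be exposed, since the unit can check it against its own factor. Hashing solves this problem. At the right length, a favorable hash value is still convincing, and a random string hits such a value often enough. Guessing that length costs only a factor $J$.

For (a), we hide the harmed group along a uniformly random direction $\theta$. We split the directions that produce each message into pieces that are spread out in all but $o(r)$ dimensions. A volume count shows that $\theta$ almost always has length at least $(1-o(1))2^{-b/r}$ outside those dimensions. Gaussian concentration shows that the unit's private knowledge reveals almost nothing about the noise along this remaining component. The unit thus faces the testing problem of Section 3 with noise $s2^{-b/r}$. Appendix B contains the full proof.

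## 6 Conclusion

Pre-intervention noise changes the cost of incentivized overlap at $s\approx C/\sqrt{2\log(1/\zeta)}$. Beyond this point, recommendations can fail entirely under sub-Gaussian noise. Under Gaussian noise they succeed, at a cost that is quasi-polynomial in $1/\zeta$ for fixed $s$. In rank at least $L^9$, each bit of message per latent factor halves the effective noise.

Several questions remain. We have not optimized the condition $r\ge L^9$. Algorithm 2 uses an exponentially large net and fully random hash functions, so an efficient version would be useful. Our hard instances correlate the population with the outcome model, and independent priors may allow a better exponent. Finally, our bounds concern one-way messages, and we do not know how much the principal could gain by questioning units.

## References

- Balle and Wang (2018). Improving the Gaussian mechanism for differential privacy. *ICML*.
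- Berend and Kontorovich (2013). On the concentration of the missing mass. *Electron. Commun. Probab.*
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Chakarov, Cohen and Srebro (2026). On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.
- Chakrabarti and Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Diakonikolas, Kane and Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dughmi, Kempe and Qiang (2016). Persuasion with limited communication. *EC*.
- Göös, Pitassi and Watson (2017). Query-to-communication lifting for BPP. *FOCS*.
- Guo, Xu and Murphy (2023). Online learning in bandits with predicted context. arXiv:2307.13916.
- Hadar, Liu, Polyanskiy and Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
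- Immorlica, Mao, Slivkins and Wu (2019). Bayesian exploration with heterogeneous agents. *WWW*.
- Kalvit, Slivkins and Gur (2024). Incentivized exploration via filtered posterior sampling. arXiv:2402.13338.
- Kearns and Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Le Treust and Tomala (2019). Persuasion with limited communication capacity. *J. Econ. Theory*.
- Li and Slivkins (2022). Exploration and incentivizing participation in randomized trials. arXiv:2202.06191.
- Mansour, Slivkins and Syrgkanis (2020). Bayesian incentive-compatible bandit exploration. *Oper. Res.*
- Ngo, Harris, Agarwal, Syrgkanis and Wu (2026). Incentive-aware synthetic control: Accurate counterfactual estimation via incentivized exploration. *TMLR*. arXiv:2312.16307.
- Rogers (1963). Covering a sphere with spheres. *Mathematika*.
- Schiffer and Sellke (2025). Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.
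- Sellke (2023). Incentivizing exploration with linear contexts and combinatorial actions. *ICML*.
- Sellke and Slivkins (2023). The price of incentivizing exploration. *Oper. Res.*
- Slepian and Wolf (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*.
- Valiant and Vazirani (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*
- Wang (2026). Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052.

## A Appendix for Section 4: Incentivized exploration under Gaussian noise

### A.1 Slope recovery

**Lemma A.1.** Suppose the noise is Gaussian and the first $N_0$ units take the treatment. Let $\iota=\eta\lambda/(4T_0^{3/2}(\gamma+1))$. For some $N_0=O((1+\sigma)^4\iota^{-2}\log(T_0/V))$, there is an estimator $\hat\theta\in S$ with $\|\hat\theta\|\le\gamma$ such that, in every state, with probability at least $1-V/3$,
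$$|\langle\hat\theta-\theta^{(1)},x\rangle|\le\eta/2\quad\text{for all }x\in\operatorname{supp}\nu .$$

*Proof.* Let $\bar y_j$ be unit $j$'s average post-intervention outcome. Then
$$\hat\Sigma=\frac1{N_0}\sum_j y_jy_j^\top-\sigma^2I\qquad\text{and}\qquad\hat c=\frac1{N_0}\sum_j\bar y_jy_j$$
are unbiased for $\Sigma$ and $\Sigma\theta^{(1)}$. Their entries are averages of independent variables of sub-exponential norm $O((1+\sigma)^2)$. By Bernstein's inequality and a union bound, all entries are accurate to within $\iota$ with probability at least $1-V/3$. On that event, whenever $\|\theta\|\le\gamma$,
$$\|(\hat\Sigma\theta-\hat c)-\Sigma(\theta-\theta^{(1)})\|\le T_0\iota(\gamma+1).$$

Let $\hat\theta$ minimize $\|\hat\Sigma\theta-\hat c\|$ over the radius-$\gamma$ ball of $S$. Then $\|\Sigma(\hat\theta-\theta^{(1)})\|\le2T_0\iota(\gamma+1)$. Each $x\in\operatorname{supp}\nu$ lies in the range of $\Sigma$ and has norm at most $\sqrt{T_0}$. So the error is at most $2T_0^{3/2}\iota(\gamma+1)/\lambda=\eta/2$. ∎

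### A.2 The value of a noisy alarm

**Lemma A.2.** Let $g\in[-2,2]$ satisfy $\Pr[g\ge C]\ge\zeta$, and let $Z$ be independent of $g$. Let $E$ be any random variable with $\Pr[|E|>\eta]\le V/3$. With the parameters (4),
$$\mathbb E\big[g\,\mathbf 1\{g+tZ+E\ge z_*\}\big]\ge V,\qquad\log(1/V)\le(1+o(1))\Psi(L,C/t).$$

*Proof.* Suppose $|E|\le\eta$. If $g\ge C$ and $Z\ge a$, the threshold is crossed. If $g<0$, crossing it requires $Z\ge a+\kappa_1$. Hence, pointwise,
$$g\,\mathbf 1\{g+tZ+E\ge z_*\}\ge C\,\mathbf 1\{g\ge C,\,Z\ge a\}-2\cdot\mathbf 1\{Z\ge a+\kappa_1\}-3\cdot\mathbf 1\{|E|>\eta\}.$$
Comparing densities gives $\bar\Phi(a+\kappa_1)\le e^{-a\kappa_1-\kappa_1^2/2}\bar\Phi(a)\le e^{-\Lambda_1}\bar\Phi(a)=V$. The expectation is therefore at least $4V-2V-V=V$.

Also $\bar\Phi(a)\ge e^{-(a+1)^2/2}/\sqrt{2\pi}$, so $\log(1/V)\le\Psi(\Lambda_1,\kappa_1)+a+3/2$. The second claim follows from (1) and $a\le\sqrt{2\Psi(\Lambda_1,\kappa_1)}$. ∎

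### A.3 Proof of Theorem 4.1

First-stage units receive no information, so they take the treatment. For a later unit,
$$z_i=g_i+tZ+\langle\theta^{(1)}-\hat\theta,x_i\rangle,\qquad tZ=-\langle\hat\theta,\varepsilon_i\rangle-n_i .$$
Here $Z$ is standard normal given $(\omega,x_i,\hat\theta)$.

Let $\mathcal A$ be any event determined by the first-stage data, $x_i$, $y_i$ and the principal's coins. It is independent of $\theta^{(0)}$ given $(x_i,\theta^{(1)},\nu)$. Part 2 of Assumption 2.1 then gives
$$\mathbb E[\Delta_i\mathbf 1_{\mathcal A}\mid x_i]\ge\mathbb E[g_i\mathbf 1_{\mathcal A}\mid x_i]. \tag{5}$$

Apply Lemmas A.1 and A.2 conditionally on $x_i$. With $p=V/4$,
$$\mathbb E[\Delta_i\mathbf 1\{\hat d_i=0\}\mid x_i]\ge(1-p)V-2p>0.$$
Since $\mathbb E[\Delta_i\mid x_i]<0$, we also have $\mathbb E[\Delta_i\mathbf 1\{\hat d_i=1\}\mid x_i]<0$. So the policy is BIC.

Each later unit becomes a donor with probability at least $p$, given the state, the past and $x_i$. While overlap fails, some unit vector $u$ in the range of $\Sigma$ is orthogonal to all donors. It satisfies $\lambda\le\mathbb E_\nu\langle u,x\rangle^2\le T_0\Pr_\nu[\langle u,x\rangle\ne0]$. Each arrival thus enlarges the donors' span with probability at least $p\lambda/T_0$, and
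$$\mathbb E[N\mid\omega]\le N_0+\frac{rT_0}{p\lambda}. \tag{6}$$
By regularity, $N_0$ and $rT_0/\lambda$ are $e^{o(L)}$. Lemma A.2 completes the proof. ∎

## B Appendix for Section 5: Extension to longer messages

### B.1 What a short message can reveal

**Lemma B.1.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^r$, and let $M$ be a randomized function of $\theta$ taking at most $2^b$ values. Let $w\sim\mathcal N(0,I_r)$ be independent of $(\theta,M)$. Put $g=c(\theta)+t\langle\theta,w\rangle$, where $c$ is measurable and $0<t\le1$. Let $f_\pm:\mathbb R\to(0,1]$ be smooth with $|f_\pm'|\le Af_\pm$, where $A>0$.

Take $\delta\in(0,1/2]$ and an even integer $k$ with $8A^2\log(2/\delta)\le k<r$. Define $\rho$ by
$$\rho^{r-k}=2^{-b}\delta^{k+1}r^{-k/2}.$$
Then, for every $D=D(M,w)\in[0,1]$ and $B\ge0$,
$$\mathbb E\big[D\,(f_+-Bf_-)(g)\big]\le U+(5+B)k^{3/2}\delta,\qquad U=\sup_{z\in\mathbb R}\Big(\mathbb E\big[(3f_+-\tfrac B3f_-)(z+t\rho Z)\big]\Big)_+ .$$

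*Proof.* **Step 1: partition.** We build a forest whose nodes are pairs $(\pi,W)$. Here $\pi$ is a measure on the sphere, of mass $|\pi|>0$, and $W$ is a subspace. There is one root for each message $m$ of positive probability, with $\pi=\Pr[\theta\in\cdot\,,M=m]$ and $W=\{0\}$.

At a node, start with $\pi'=\pi$. Suppose some unit vector $u\perp W$ has $\pi'\{|\langle\theta,u\rangle|>k^{-1/2}\}>\delta|\pi|$. Remove that part of $\pi'$ and make it a child, with subspace $W\oplus\mathbb Ru$. Repeat until
$$\pi'\{|\langle\theta,u\rangle|>k^{-1/2}\}\le\delta|\pi|\quad\text{for all unit vectors }u\perp W. \tag{7}$$

Each node has fewer than $1/\delta$ children. At depth $j\ge1$ we have $\dim W=j$ and $\|P_W\theta\|^2>j/k$ for $\pi$-almost every $\theta$, so $j<k$. There are therefore at most $2^b\delta^{-k}$ nodes. Each level has mass at most one, so $\sum|\pi|\le k$. The remainders $\pi'$ sum to the uniform measure.

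**Step 2: volume.** For a fixed subspace $W$ of dimension $k$, $\operatorname{dist}(\theta,W)^2$ has the $\mathrm{Beta}(\frac{r-k}2,\frac k2)$ law. Hence
$$\Pr[\operatorname{dist}(\theta,W)<\rho]\le\frac{\Gamma(r/2)\,\rho^{r-k}}{\Gamma(\frac{r-k}2+1)\,\Gamma(k/2)}\le r^{k/2}\rho^{r-k}.$$
The same bound holds for smaller subspaces. Discard from each $\pi'$ the points within distance $\rho$ of its $W$. By the choice of $\rho$, the total discarded mass is at most $\delta$. It contributes at most $\delta$ to the expectation, and (7) remains true.

**Step 3: concentration.** Fix a node and condition on $P_Ww$. For $w'\in W^\perp$, put
$$F_\pm(w')=\int f_\pm\big(c(\theta)+t\langle\theta,P_Ww\rangle+t\langle\theta,w'\rangle\big)\,d\pi'(\theta),\qquad\iota=\sqrt k\,\delta|\pi| .$$
By (7), for every unit vector $u\perp W$,
$$|\partial_uF_\pm|\le A\big(k^{-1/2}F_\pm+\delta|\pi|\big)=Ak^{-1/2}(F_\pm+\iota).$$
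So $\log(F_\pm+\iota)$ is $Ak^{-1/2}$-Lipschitz.

A $\varsigma$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\Pr[|X-\mathbb EX|>1/2]\le2e^{-1/(8\varsigma^2)}$ and $0\le\log\mathbb Ee^X-\mathbb EX\le\varsigma^2/2$ (Boucheron et al., 2013, Theorems 5.5 and 5.6). Thus, with probability at least $1-2\delta$ over $w'$, both $F_++\iota$ and $F_-+\iota$ are within a factor $3$ of their means. On that event,
$$F_+-BF_-\le\mathbb E_{w'}\big[3F_+-\tfrac B3F_-\big]+(2+B)\iota .$$

For each retained $\theta$, the variable $t\langle\theta,w'\rangle$ is centered Gaussian with variance at least $t^2\rho^2$. It is distributed as $t\rho Z$ plus an independent variable. The expectation on the right is therefore at most $U|\pi'|$.

Off the event, $F_+-BF_-\le|\pi'|$. The message is fixed within a node, so there $D$ depends only on $w$. The node thus contributes at most
$$\mathbb E(F_+-BF_-)_+\le(U+2\delta)|\pi'|+(2+B)\sqrt k\,\delta|\pi| .$$
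Summing over nodes and adding the discarded mass gives the claim. ∎

### B.2 Proof of Theorem 5.1(a)

**The instance.** Set
$$\ell=\frac1{\log L},\quad\tau=\log L,\quad\delta=e^{-L^2/C^2},\quad A=\frac2\ell\log\frac2\delta,\quad R=3\tau\sqrt{\log r}.$$
Define
$$f_+(z)=\operatorname{sech}\big(A(z-C-\ell/2)\big),\qquad f_-(z)=\operatorname{sech}\big(A(z+3\ell/2)\big),\qquad\psi_\pm=(f_\pm-\delta)_+ .$$
Then $|f_\pm'|\le Af_\pm$. The functions $\psi_+$ and $\psi_-$ are translates of each other, supported in $[C,C+\ell]$ and $[-2\ell,-\ell]$.

Under a reference law $P_0$, let $\theta$ be uniform on the unit sphere, $v\sim\mathcal N(0,\tau^2I_r)$, and $\xi$ a uniform sign, all independent. Put $g=\langle\theta,v\rangle$ and
$$\mathcal G=\{v:\|v\|_2^2\ge\tau^2r/2,\ \|v\|_\infty\le R\}.$$
The actual law of $(\theta,\xi,v)$ has density
$$Z_0^{-1}\,\big(2\zeta\psi_+(g)+\psi_-(g)\big)\,\mathbf 1_{\mathcal G}(v)$$
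with respect to $P_0$, where $Z_0$ is the normalizing constant. Draw $(\theta,\xi)$ from its marginal, and then draw the $v_i$ independently from the conditional law of $v$. Take
$$T_0=r,\quad x_i=v_i/R,\quad\theta^{(1)}=-R\theta,\quad\theta^{(0)}=\xi R\theta/2,\quad\mu=0,\quad\gamma=R,\quad\sigma=s/R .$$
Then $g_i=\langle\theta,v_i\rangle$ and $\Delta_i=(1+\xi/2)g_i$. All expected outcomes lie in $[-1,1]$.

**Assumption 2.1.** Under $P_0$ and given $v\in\mathcal G$, the density of $g$ is proportional to $(1-g^2/\|v\|^2)^{(r-3)/2}$. For $|g|\le1$ this lies in $[1-\tau^{-2},1]\subset[3/4,1]$. Under the actual law, therefore,
$$\zeta\le\frac{3\zeta/2}{1+2\zeta}\le\Pr[g\ge C\mid v]\le3\zeta .$$
This gives part 3. It also gives part 1, since $g\le-\ell$ whenever $g<C$. Part 2 holds because $\xi$ is an independent uniform sign.

**Regularity.** Under $P_0$ and given $(\theta,g)$, we have $v=g\theta+\tau Z_\perp$, with $Z_\perp$ standard Gaussian on $\theta^\perp$. For $|g|\le1$, chi-square concentration and a union bound over coordinates give $P_0(\mathcal G\mid\theta,g)\ge0.9$.

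Let $u$ be a unit vector and suppose $\ell\le|g|\le1$. With probability at least $\bar\Phi(1)>0.15$,
$$|\langle u,v\rangle|\ge\ell\,|\langle u,\theta\rangle|+\tau\sqrt{1-\langle u,\theta\rangle^2}\ge\ell .$$
This event has probability at least $0.05$ after conditioning on $\mathcal G$. Hence we may take $\lambda=\ell^2/(20R^2)$, and the sequence is regular.

Finally, $\psi_-\ge1/2$ on an interval of length $2/A$, and $g\sim\mathcal N(0,\tau^2)$ under $P_0$. So $1/Z_0=O(A\tau)=L^{O(1)}$.

**Incentives.** Fix a unit and drop its index. Given the state, the history is independent of this unit's $(v,y)$. Its message $M$ is thus drawn from a kernel that depends only on $\theta$, $\xi$, $y$ and the seed. Extend $P_0$ to $y$, the seed and $M$ using the same conditional laws.

Let $D$ be $\mathbf 1_{\mathcal G}(v)$ times the probability that the unit chooses control, given $v$, the seed and $M$. Put
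$$\beta=\mathbb E_0[D\psi_+(g)],\qquad\alpha=\mathbb E_0[D\psi_-(g)],\qquad B=\frac{\ell}{12\zeta}.$$
Any best response has $\mathbb E[\Delta\mathbf 1\{d=0\}]\ge0$. This gives $3\zeta\beta\ge\ell\alpha/2$, that is, $B\alpha\le\beta/2$. Therefore
$$\Pr[d=0]=\frac{2\zeta\beta+\alpha}{Z_0}\le\frac{\beta}{BZ_0}. \tag{8}$$

If $2^{b/r}C/s\ge\sqrt{2L}$, then $K_b=L$, and (8) with $\beta\le1$ already gives $\Pr[d=0]\le e^{-(1-o(1))K_b}$. So assume otherwise. In that case $b/r=O(\log L)$.

**Applying Lemma B.1.** Under $P_0$ we have $Ry=v+\mathcal N(0,s^2I)$. Hence
$$v=\frac{\tau^2}{\tau^2+s^2}Ry+tw,\qquad t=\frac{s\tau}{\sqrt{\tau^2+s^2}}=(1-o(1))s,$$
where $w$ is standard Gaussian and independent of $\theta$, $y$, $M$ and the seed jointly. Conditionally on $y$ and the seed, the hypotheses of Lemma B.1 hold.

Take the smallest admissible $k$, so that $k=O(L^6\log^2L)$. Since $r\ge L^9$,
$$\log\frac1\rho=\frac{b\log2+(k+1)\log(1/\delta)+(k/2)\log r}{r-k}=\frac br\log2+o(1).$$
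Set $\Lambda=\log(B/9)=(1-o(1))L$ and $\kappa=(C+2\ell)/(t\rho)=(1+o(1))2^{b/r}C/s$. Because $f_+$ is $f_-$ shifted by $C+2\ell$, inequality (2) gives $U\le3e^{\Lambda-\Psi(\Lambda,\kappa)}$.

Using $f_\pm-\delta\le\psi_\pm\le f_\pm$ and Lemma B.1,
$$\beta/2\le\beta-B\alpha\le3e^{\Lambda-\Psi(\Lambda,\kappa)}+(5+2B)k^{3/2}\delta .$$
Substituting into (8),
$$\Pr[d=0]\le Z_0^{-1}\big(e^{-\Psi(\Lambda,\kappa)}+14k^{3/2}\delta\big)\le e^{-(1-o(1))K_b}.$$
The last step uses (1) and $\delta\le e^{-K_b}$. The bound is uniform over units and policies, so a union bound over the first $n$ units proves (a). ∎

### B.3 Hiding exploration in a hash

**Lemma B.2.** Let $M$ be a message with at most $Q$ values that is computed without the unit's seed. Suppose $G(m)=\mathbb E[\Delta_i\mathbf 1\{M=m\}\mid x_i]$ satisfies $\sum_mG(m)_+\ge V$. Apply steps 3 and 4 of Algorithm 2 to $M$, with $J=\lceil\log_2(16Q/V)\rceil$. Then, given the state, the past and $x_i$, unit $i$ chooses control with probability at least $V/(256J)$.

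*Proof.* Fix $x_i$, and note that $\sum_m|G(m)|\le2$. With seed $(k,h)$, the unit strictly prefers control on receiving the string $j$ if
$$\sum_{m:\,h(m)=j}G(m)+2^{-k}\,\mathbb E[\Delta_i\mid x_i]>0. \tag{9}$$
Let $I_k=\{m:8\cdot2^{-k}<G(m)\le16\cdot2^{-k}\}$, so that $|I_k|2^{-k}\le1/4$. Fix $k$ and $j$, and consider two events over the choice of $h$.

- Some $m\in I_k$ has $h(m)=j$. This has probability at least $|I_k|2^{-k}/2\ge\frac1{32}\sum_{m\in I_k}G(m)$.
- The negative terms of the sum in (9) total at least $-4\cdot2^{-k}$. By Markov's inequality, this has probability at least $1/2$.

The events involve disjoint sets of messages, so they are independent. Together they imply (9), because $8-4-2>0$.

Messages with $G(m)>0$ that lie outside $I_1,\dots,I_J$ contribute at most $8Q2^{-J}\le V/2$ to $\sum_mG(m)_+$. Averaging over $k$, a uniformly random string therefore satisfies (9) with probability at least $V/(128J)$. Such a string is sent with probability $1/2$. This coin, the string and the seed are independent of the state, the past and $x_i$. ∎

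### B.4 Proof of Theorem 5.1(b)

If $b\le L^3$, then $K_b=(1-o(1))K_0$ and Theorem 4.1 applies. We may also assume $b\le\lceil r\log_2(L/C)\rceil$, since $K_b$ already equals $L$ at that value. In particular, $b=e^{o(L)}$. Run Algorithm 2 with $\rho=2^{-(b-L^3)/r}$.

Rogers (1963) shows that for $r\ge9$ and $\rho<1$, the unit ball of $\mathbb R^r$ can be covered by $O(r^{5/2}\rho^{-r})$ balls of radius $\rho$, with an absolute implied constant. Projecting the centers onto the ball and scaling by $\gamma$ gives the net. So $M=(q,c_i)$ takes $Q\le2^{b-L^3+o(L)}$ values.

By Lemma A.2 and (1), $\log(1/V)\le(1+o(1))K_b=O(L^2)$. Hence $J=\lceil\log_2(16Q/V)\rceil\le b$, and the policy uses at most $b$ bits.

The event $\mathcal A=\{\langle q,x_i\rangle\le c_i\}$ is determined by $x_i$ and $M$. Clipping does not affect it, because $|\langle q,x_i\rangle|\le\gamma\sqrt{T_0}$. It can be written as
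$$\mathcal A=\{g_i+tZ+E\ge z_*\},\qquad tZ=-\langle\hat\theta-q,\varepsilon_i\rangle-n_i,$$
where $E$ is $\langle\theta^{(1)}-\hat\theta,x_i\rangle$ plus a rounding error of size at most $\eta/2$. Lemmas A.1 and A.2, together with (5), give
$$\sum_mG(m)_+\ge\mathbb E[\Delta_i\mathbf 1_{\mathcal A}\mid x_i]\ge V .$$
By Lemma B.2, inequality (6) holds with $p=V/(256J)\ge e^{-(1+o(1))K_b}$. This proves (b). ∎
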